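# ROBUST LEAST SQUARES WITH A FEW LARGE UNCERTAINTY BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares problems whose data are subject to $k$ independent norm-bounded perturbations, each of arbitrary dimension. For $k=1$, the worst-case residual can be minimized exactly by convex programming. For larger $k$, the known methods that reach any prescribed accuracy take polynomial time of a degree that grows with $k$. We give randomized algorithms whose degree does not depend on $k$. If the data are affine in $k$ vectors of bounded Euclidean norm, a solution within a factor $1+\epsilon$ of optimal is found in $(1/\epsilon)^{O(k)}$ times a fixed polynomial number of real arithmetic operations. For linear-fractional dependence on $k$ full blocks, the factor is $(k/\epsilon)^{O(k)}$, and the same relative tolerance is allowed on the perturbation level. Neither bound involves a condition number or a stability margin. Both rest on a general theorem: the image of the unit ball under $k$ normalized quadratic forms, although not convex, can be covered to accuracy $\epsilon$, with preimages, in nearly linear time multiplied by $(1/\epsilon)^{O(k)}$. Under the randomized exponential time hypothesis, the exponent $O(k)$ is optimal.

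**Key words.** least-squares problems, uncertainty, robustness, quadratic equations, joint numerical range, structured singular value, fixed-parameter approximation

**AMS subject classifications.** 15A60, 65F20, 65Y20, 68Q27, 90C26

**Notation.** All matrices are real. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $X^\dagger$ for the pseudoinverse. Inequalities between symmetric matrices refer to the semidefinite order. For a subspace $V$, $P_V$ is the orthogonal projector on $V$, and $B_V$ is the restriction of $P_VB$ to $V$. Constants hidden in $O(\cdot)$ are absolute unless we say otherwise. Throughout, $0<\epsilon\le 1/2$.

## 1. Introduction

Let $Ax\simeq b$ be a least-squares problem, with $A\in\mathbf R^{n\times m}$, whose data depend on an unknown but bounded perturbation. A robust solution minimizes the largest residual that the perturbation can produce. El Ghaoui and Lebret [8] showed that a single norm bound leads to an exactly solvable convex problem. Without structure, its cost is comparable to that of a singular value decomposition. With affine structure and one Euclidean bound, or with one full block in a linear-fractional model, it is a semidefinite program (SDP).

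Errors often have several independent sources. The input and the output of a system may each have their own noise bound, or both the data and the implemented solution may be inexact. The number $k$ of sources is then small, while each source is a long vector or a large matrix. We consider two models of this kind, both based on [8].

In the *structured* robust least-squares (SRLS) problem, $\mathbf A(\delta)$ and $\mathbf b(\delta)$ are arbitrary affine functions of $\delta=(\delta_1,\dots,\delta_k)\in\mathbf R^p$, where each $\delta_i$ is a vector. The worst-case residual is

$$r_S(x)=\max_{\|\delta_1\|\le1,\dots,\|\delta_k\|\le 1}\|\mathbf A(\delta)x-\mathbf b(\delta)\|. \tag{1}$$

In the *linear-fractional* problem, $\Delta=\Delta_1\oplus\cdots\oplus\Delta_k$ is block diagonal. Its blocks are independent full matrices of prescribed sizes, not necessarily square, and

$$[\mathbf A(\Delta)\ \ \mathbf b(\Delta)]=[A\ \ b]+L\Delta(I-D\Delta)^{-1}[R_A\ \ R_b].$$

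We set

$$r(\rho,x)=\max_{\|\Delta\|\le\rho}\|\mathbf A(\Delta)x-\mathbf b(\Delta)\|,\qquad \phi(\rho)=\inf_x r(\rho,x). \tag{2}$$

Both quantities are infinite if $I-D\Delta$ is singular for some $\|\Delta\|\le\rho$.

For such models, [8] gives SDP upper bounds and shows that evaluating the worst-case residual is NP-hard when $k$ is unrestricted. Much of the later work concerns the quality of these bounds [3]. For (1), semidefinite relaxation is accurate within a factor $\sqrt{\pi/2}$, by the argument behind the little Grothendieck inequality (see [18]). For unrestricted $k$, any better factor is NP-hard to achieve [6]. These hardness results use many scalar perturbations. They leave open the question of whether the *size* of the blocks contributes to the exponential cost, or only their *number*.

The evaluation of (1) or (2) is a problem with $O(k)$ quadratic constraints in a large number $N$ of variables. Barvinok [1] proved that a fixed number of homogeneous quadratic equations can be tested for solvability in polynomial time. Grigoriev and Pasechnik [9] obtained the bound $N^{O(k)}$ for general systems, and Bienstock [4] used Barvinok's theorem for optimization. These methods are exact or of high accuracy, but their degree grows with $k$. Already for two constraints, the eigenvalue method of [22] costs $O(N^6)$, and stronger convex relaxations are still being developed [7]. Nearly linear time approximation algorithms are known for one constraint [12, 14], where the problem has a hidden convexity.

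Our main contribution is to show that, at any prescribed accuracy, only the number of blocks matters. We obtain the following results with randomized algorithms, counting real arithmetic operations.

- *Quadratic forms* (Theorem 3.1). Let $Q_1,\dots,Q_k$ be symmetric $N\times N$ matrices of norm at most one. Using $(1/\epsilon)^{O(k)}\log(2N)$ matrix-vector products, we list vectors whose images form an $\epsilon$-net of
$$\{(\xi^TQ_1\xi,\dots,\xi^TQ_k\xi):\|\xi\|\le1\}.$$
For fixed $k$ and $\epsilon$, every quadratic program on the unit ball with $k$ normalized quadratic constraints can thus be solved in nearly linear time, with additive error $\epsilon$ in the objective and the constraints.
- *SRLS* (Theorems 4.1 and 4.2). We evaluate and minimize (1) within a factor $1+\epsilon$, at a cost of $(1/\epsilon)^{O(k)}$ times a polynomial of fixed degree. For fixed $\epsilon$, this is polynomial even with logarithmically many blocks.
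- *Linear-fractional problems with full blocks* (Theorems 5.3 and 5.6). At a cost of $(k/\epsilon)^{O(k)}$ times a polynomial of fixed degree, we find $\hat x$ with $r(\rho,\hat x)\le(1+\epsilon)\phi((1+\epsilon)\rho)$. We also compute the real structured singular value for $k$ full blocks within a factor $1+\epsilon$. No assumption is made on the data.
- *Lower bounds* (Theorem 6.1). Under the randomized exponential time hypothesis, the exponent of $1/\epsilon$ must grow linearly with $k$. Under the same hypothesis, the value of (2) cannot be approximated with a fixed degree if we remove the tolerance on $\rho$, or if we allow repeated real scalar blocks.

The main difficulty is that the image of a quadratic map is not convex. Its convex hull can be enumerated by standard means, and this underlies the net algorithms of Shi and Wu [23] and of Brandão and Harrow [5]. For our problems, however, the hull gives back only the SDP bound. We show that every point of the image is close to the sum of two terms. One lies in an explicit convex set. The other comes from a subspace of dimension $O(k/\epsilon^2)$, spanned by leading eigenvectors of a single combination of the $Q_i$. The decomposition comes with a spectral gap, so the combination need only be known to low accuracy.

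Several earlier ideas are related to this argument. The convex term is a finite-dimensional counterpart of the joint essential numerical range, which is convex [16]. Barvinok and Rudelson [2] showed that a sufficiently spread solution of the relaxation implies solvability of a quadratic system. Our treatment of the low-dimensional term is a quantitative form of the perturbation and critical-point method of [1, 9]. For norm maximization over polytopes, with the dimension as parameter, a similar contrast between exact and approximate solution appears in [15].

The paper is organized as follows. Section 2 collects standard tools. Section 3 proves the theorem on quadratic forms. Sections 4 and 5 treat the two robust problems, and section 6 gives the lower bounds.

## 2. Preliminary results

### 2.1. Cost model and nets

We count arithmetic operations, comparisons, and square roots on real numbers. A Gaussian sample has unit cost. An eigenvalue or singular value decomposition of order $N$ costs $O(N^3)$. All success probabilities below can be amplified by repetition.

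Let $q\in\{1,2,\infty\}$ and $0<\alpha\le1$. The unit ball of $\ell_q^k$ contains an $\alpha$-net, for the same norm, of at most

$$(11/\alpha)^k \tag{3}$$

points. To see this, round each coordinate toward zero to a multiple of $\alpha k^{-1/q}$. The resulting integer vectors have $\ell_1$ norm at most $k/\alpha$. There are at most $(2e(1+1/\alpha))^k$ of them, and they are easily listed.

### 2.2. Subspace iteration

The next lemma is a standard gap-free estimate; compare [11, 17].

**LEMMA 2.1.** *Let $B$ be symmetric of order $N$, with $\|B\|\le1$ and eigenvalues $\beta_1\ge\beta_2\ge\cdots$. Let $2\le s<N/2$ and $0<\gamma,\eta<1$. With $O(s\gamma^{-1}\log(N/(\gamma\eta)))$ products by $B$, one can construct a subspace $V$ of dimension at most $2s$ such that, with probability at least $1-\eta$,*

(i) *every vector $w$ in the span of the eigenvectors with eigenvalue at least $\beta_{s+1}+\gamma$ is within $\gamma\|w\|$ of $V$;*

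(ii) *for $j\le s$, the $j$th largest eigenvalue of $B_V$ is at least $\beta_j-3\gamma$.*

*Proof.* See Appendix A. □

When $N\le2s$, we take $V=\mathbf R^N$ instead.

### 2.3. From tests to robust solutions

Write $z(x)=[x^T\ {-1}]^T$. For a function $f$ on $\mathbf R^{m+1}$, we abbreviate $f(z(x))$ to $f(x)$.

**LEMMA 2.2.** *Let $\sigma=1+\epsilon$ and $H\ge2$. Let $f$ be a function and $g$ a seminorm on $\mathbf R^{m+1}$. Suppose that a known matrix $W$ satisfies*

$$H^{-1}\|Wz\|\le f(z)\le g(z)\le H\|Wz\|\quad\text{for all }z. \tag{4}$$

*Suppose also that a test is available which, given $x$ and $\lambda>0$, does one of the following:*

- *it accepts, in which case $f(x)<\lambda$;*
- *it returns a matrix $C$ with $\|Cz\|\le g(z)$ for all $z$ and $\|Cz(x)\|\ge\lambda/\sigma$.*

*Then $O(m^2\epsilon^{-1}\log^2(H/\epsilon))$ tests, with polynomial overhead per test, produce $\hat x$ with $f(\hat x)\le\sigma^3\min_xg(x)$.*

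*Proof.* This is an application of the ellipsoid method; see Appendix B. □

## 3. Covering the image of a quadratic map

Let $Q_1,\dots,Q_k$ be symmetric matrices of order $N$. For $\lambda\in\mathbf R^k$ and symmetric $X$, define

$$Q(\lambda)=\sum_i\lambda_iQ_i,\qquad q(X)=(\mathbf{Tr}\,Q_1X,\dots,\mathbf{Tr}\,Q_kX).$$

Let $|\cdot|$ be the $\ell_1$ or the $\ell_\infty$ norm on $\mathbf R^k$, and let $|\cdot|_*$ be its dual. We assume that

$$\|Q(\lambda)\|\le|\lambda|\quad\text{for every }\lambda. \tag{5}$$

For the $\ell_1$ norm, this says that $\|Q_i\|\le1$ for each $i$. Let $T\ge N$ bound the cost of multiplying a vector by any one of the $Q_i$.

**THEOREM 3.1.** *Under assumption (5), a randomized algorithm using $(1/\epsilon)^{O(k)}\,T\log(2N)$ operations returns a list of $(1/\epsilon)^{O(k)}$ vectors. With probability at least $3/4$, the list has the following property: for every $\xi$ with $\|\xi\|\le1$, it contains a vector $y$ such that*

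$$|q(yy^T)-q(\xi\xi^T)|_*\le\epsilon,\qquad \big|\|y\|^2-\|\xi\|^2\big|\le\epsilon .$$

The proof occupies sections 3.1–3.4. We begin with a normalization. Divide every $Q_i$ by two and append the matrix $I/2$. This preserves (5), and we continue to call the number of matrices $k$. Set

$$\mathcal B=\{Q(\lambda):|\lambda|\le1\},\qquad |X|_Q=|q(X)|_*=\max_{B\in\mathcal B}\mathbf{Tr}\,BX .$$

The set $\mathcal B$ is compact, convex, and symmetric. It consists of contractions and contains $I/2$. Hence

$$|\mathbf{Tr}\,X|\le2|X|_Q,\qquad |aa^T-cc^T|_Q\le\|a-c\|\,\|a+c\|. \tag{6}$$

It suffices to achieve $|yy^T-\xi\xi^T|_Q\le64\epsilon$ for $\epsilon\le1/10$, and then to replace $\epsilon$ by $\epsilon/128$. We fix

$$d=\lceil C_0k/\epsilon^2\rceil,\qquad \mathcal Y=\{Y:\ 0\le Y\le I/d,\ \ \mathbf{Tr}\,Y\le2\},$$

where the absolute constant $C_0\ge1$ is chosen in Lemma 3.4. We call the elements of $\mathcal Y$ *diffuse*.

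### 3.1. A decomposition with a spectral gap

The following lemma is the key step. We transfer as much of $\xi\xi^T$ as possible to a diffuse matrix, and charge a price $\epsilon$ for the mass that remains. This price reappears as a spectral gap.

**LEMMA 3.2.** *For every $\xi$ with $\|\xi\|\le1$, there exist a vector $a$, a matrix $Y\in\mathcal Y$, and $B\in\mathcal B$ such that*

(i) *$|\xi\xi^T-aa^T-Y|_Q\le\epsilon$ and $\|a\|^2\le1+2\epsilon$;*

(ii) *$Ba=\epsilon a$;*

(iii) *$B$ has at most $2d$ positive eigenvalues.*

*Proof.* Let $(a,Y)$ minimize

$$|\xi\xi^T-aa^T-Y|_Q+\epsilon\|a\|^2\quad\text{over }a\in\mathbf R^N,\ \ 0\le Y\le I/d. \tag{7}$$

A minimizer exists by coercivity. Comparison with $(\xi,0)$ shows that the minimum is at most $\epsilon$. By (6), $\|a\|^2+\mathbf{Tr}\,Y\le1+2\epsilon$. This gives (i) and $Y\in\mathcal Y$.

Now linearize (7) in $a$. For $h\in\mathbf R^N$ and $0\le Y'\le I/d$, set

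$$\Lambda(B;h,Y')=\mathbf{Tr}\,B(\xi\xi^T-aa^T-Y')-2h^TBa+2\epsilon h^Ta .$$

The convex function $\max_{B\in\mathcal B}\Lambda(B;h,Y')$ differs from the objective (7) at $(a+h,Y')$ by a constant plus $O(\|h\|^2)$. It therefore has no descent direction at $(0,Y)$, so it is minimal there. By the minimax theorem, there is a $B\in\mathcal B$ for which $(0,Y)$ minimizes $\Lambda(B;\cdot,\cdot)$.

Minimality in $h$ gives (ii). Minimality in $Y'$ says that $Y$ maximizes $\mathbf{Tr}\,BY'$ over $0\le Y'\le I/d$. Thus $w^TYw=1/d$ for every unit eigenvector $w$ of $B$ with positive eigenvalue. The number of positive eigenvalues is therefore at most $d\,\mathbf{Tr}\,Y\le2d$. □

Problem (7) is not convex, and the algorithm never solves it. We use only the existence of $B$.

### 3.2. The low-dimensional term

A grid on a subspace of dimension $O(d)$ would have size exponential in $k/\epsilon^2$. A random linear perturbation reduces the search to $O(k)$ dimensions.

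**LEMMA 3.3.** *Let $V$ be a subspace of dimension at most $4d$, and suppose the matrices $(Q_i)_V$ are given in an orthonormal basis. In $(1/\epsilon)^{O(k)}$ operations, one can list vectors of $V$, of norm at most $4$, with the following property. With probability at least $1/2$, for every $c\in V$ with $\|c\|\le2$, some listed $c'$ satisfies $|cc^T-c'c'^T|_Q\le50\epsilon$.*

*Proof.* Put $d'=4d$ and $\alpha=\epsilon^4k/(2200\,d')$. Since $d'/k=O(\epsilon^{-2})$, we have $1/\alpha=O(\epsilon^{-6})$. By (3) and (5), $\mathcal B$ has an $\alpha$-net $\mathcal N$, in the matrix norm, with at most $(11/\alpha)^k$ elements. For $B'\in\mathcal N$, let $E(B')$ be the span of the eigenvectors of $B'_V$ whose eigenvalues have modulus at most $\alpha/\epsilon$.

*The list.* Draw a centered Gaussian vector $g\in V$ with covariance $(\epsilon^2/d')I$. For each $B'\in\mathcal N$ such that $E=E(B')$ has dimension less than $2k$, let $y_0$ be the solution in $V\cap E^\perp$ of

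$$B'_Vy_0=g-P_Eg.$$

List the vectors $y_0+w$ of norm at most $4$, where $w$ ranges over an $\epsilon$-net of the ball of radius $3$ in $E$. The cost is as stated.

*The good event.* We claim that, with probability at least $1/2$,

$$\|g\|\le2\epsilon,\qquad\text{and}\qquad \|P_{E(B')}g\|>6\alpha/\epsilon\ \text{ whenever }\dim E(B')\ge2k. \tag{8}$$

The first condition fails with probability at most $1/4$, by Markov's inequality. For the second, we use the Chernoff bound $\Pr(\chi^2_{2k}\le2k\tau)\le(e\tau)^k$ with $\tau=18\alpha^2d'/(\epsilon^4k)$. Summing over $\mathcal N$ bounds the probability of failure by

$$\left(\frac{198\,e\,\alpha d'}{\epsilon^4k}\right)^k\le\frac14 .$$

*Correctness.* Assume (8), fix $c$, and let $y$ minimize

$$|cc^T-yy^T|_Q+2g^Ty\quad\text{over }y\in V.$$

This function is coercive by (6). Comparison with $y=c$ gives

$$|cc^T-yy^T|_Q\le8\epsilon+4\epsilon\|y\|.$$

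By (6), $\|y\|^2\le4+16\epsilon+8\epsilon\|y\|$. Hence $\|y\|\le3$ and $|cc^T-yy^T|_Q\le20\epsilon$.

Linearizing as in Lemma 3.2, we find $B\in\mathcal B$ with $B_Vy=g$. Choose $B'\in\mathcal N$ within $\alpha$ of $B$, and let $E=E(B')$. Then $\|B'_Vy-g\|\le3\alpha$, so

$$\|P_Eg\|\le3\alpha/\epsilon+3\alpha\le6\alpha/\epsilon .$$

By (8), $\dim E<2k$, so $B'$ contributes to the list. On $V\cap E^\perp$, the inverse of $B'_V$ has norm at most $\epsilon/\alpha$. Hence $\|y-P_Ey-y_0\|\le3\epsilon$, and some listed $c'$ is within $4\epsilon$ of $y$. Finally, (6) gives $|yy^T-c'c'^T|_Q\le28\epsilon$. □

### 3.3. The diffuse term

A diffuse matrix can be replaced by a random vector that hardly interacts with the other term.

**LEMMA 3.4.** *If $C_0$ is large enough, the following holds. Let $\|c\|\le4$ and $Y\in\mathcal Y$, and let $w$ be centered Gaussian with covariance $Y$. Then, with probability at least $1/2$,*

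$$|(c+w)(c+w)^T-cc^T-Y|_Q\le\epsilon .$$

*Proof.* Let $X$ be the matrix inside the seminorm. For fixed $B\in\mathcal B$,

$$\mathbf{Tr}\,BX=2c^TBw+(w^TBw-\mathbf{Tr}\,BY).$$

The first term is centered Gaussian, with variance at most $64/d$. The second has the form $\sum_j\kappa_j(g_j^2-1)$, where the $g_j$ are independent standard Gaussians and the $\kappa_j$ are the eigenvalues of $Y^{1/2}BY^{1/2}$. We have

$$|\kappa_j|\le1/d,\qquad \sum_j\kappa_j^2\le\|Y\|\,\mathbf{Tr}\,Y\le2/d.$$

The Gaussian tail bound and Bernstein's inequality give $\Pr(|\mathbf{Tr}\,BX|>\epsilon/2)\le4\exp(-c_0d\epsilon^2)$, with $c_0>0$ absolute.

The seminorm $|X|_Q$ is at most twice the maximum of $|\mathbf{Tr}\,Q(\lambda)X|$ over a $1/2$-net of the ball $|\lambda|\le1$. The probability of failure is thus at most $4\cdot22^k\exp(-c_0C_0k)$, which is at most $1/2$ for large $C_0$. □

### 3.4. Proof of Theorem 3.1

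Set $\gamma=\epsilon^2$ and $s=2d$. Let $\mathcal M$ be a $\gamma$-net of $\mathcal B$ obtained from (3). The algorithm has four steps.

1. For each $B'\in\mathcal M$, compute the subspace $V(B')$ of Lemma 2.1 and the matrices $(Q_i)_{V(B')}$.
2. Apply Lemma 3.3 to each $V(B')$, $J$ times independently. Let $\mathcal C$ be the union of all the lists.
3. For each $B'\in\mathcal M$, take those of the $s$ leading eigenvectors of $B'_{V(B')}$ that have positive eigenvalue. Let $Y(B')\in\mathcal Y$ be $1/d$ times the projector on their span. For each $t$ in an $\epsilon$-net of the ball $|t|_*\le2$, find a convex combination $Y_t$ of the matrices $Y(B')$ that minimizes $|q(Y_t)-t|_*$ to within $\epsilon$.
4. For each such $t$, draw $J$ independent centered Gaussian vectors $w$ with covariance $Y_t$. Return all the sums $c'+w$ with $c'\in\mathcal C$.

*Probability of success.* Take $\eta=1/(12|\mathcal M|)$ in Lemma 2.1, and let $J$ be a sufficiently large multiple of $k\log(1/\epsilon)$. By the union bound, each of the following statements fails with probability at most $1/12$:

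- the conclusions of Lemma 2.1 hold for every $B'\in\mathcal M$;
- for every $V(B')$, at least one run of Lemma 3.3 succeeds;
- for every pair $(c',t)$, at least one sample satisfies the conclusion of Lemma 3.4.

Assume that all three hold. Fix $\xi$, and let $a,Y,B$ be given by Lemma 3.2.

*Approximating $a$.* Choose $B'\in\mathcal M$ with $\|B-B'\|\le\gamma$. Then $\|(B'-\epsilon I)a\|\le\gamma\|a\|$. The component of $a$ along eigenvalues of $B'$ below $\epsilon/2$ therefore has norm at most $2\epsilon\|a\|$.

By Lemma 3.2(iii) and Weyl's inequality, the $(s+1)$st eigenvalue of $B'$ is at most $\gamma$. Since $2\gamma\le\epsilon/2$, Lemma 2.1(i) applies to the remaining component of $a$. Thus $c=P_{V(B')}a$ satisfies $\|a-c\|\le3\epsilon\|a\|$, and (6) gives $|aa^T-cc^T|_Q\le8\epsilon$. (If $V(B')=\mathbf R^N$, then $c=a$.) By step 2, some $c'\in\mathcal C$ satisfies

$$|aa^T-c'c'^T|_Q\le58\epsilon. \tag{9}$$

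*Approximating $Y$.* For any $B'\in\mathcal M$, the maximum of $\mathbf{Tr}\,B'Y'$ over $Y'\in\mathcal Y$ is $1/d$ times the sum of the positive parts of the $s$ leading eigenvalues of $B'$. By Lemma 2.1(ii), $Y(B')$ attains this maximum to within $6\gamma$. Elements of $\mathcal Y$ have trace at most $2$. Consequently, for every $B''\in\mathcal B$, a nearest point $B'\in\mathcal M$ satisfies

$$\mathbf{Tr}\,B''(Y-Y(B'))\le2\gamma+6\gamma+2\gamma\le\epsilon .$$

By the minimax theorem, some convex combination of the $Y(B')$ is within $\epsilon$ of $Y$ in the seminorm $|\cdot|_Q$. Choose a net point $t$ within $\epsilon$ of $q(Y)$. Then $|q(Y_t)-t|_*\le3\epsilon$, and so

$$|Y-Y_t|_Q\le4\epsilon. \tag{10}$$

Lemma 3.2(i), (9), (10), and Lemma 3.4 show that one of the returned vectors $y=c'+w$ satisfies $|yy^T-\xi\xi^T|_Q\le64\epsilon$.

*Cost.* Every polynomial in $k$ and $1/\epsilon$ is bounded by $(1/\epsilon)^{O(k)}$. Step 1 therefore costs $(1/\epsilon)^{O(k)}T\log(2N)$. In step 3, we minimize an $O(|\mathcal M|^{1/2})$-Lipschitz convex function over a simplex, which takes $O(|\mathcal M|/\epsilon^2)$ projected subgradient steps. This function involves only the $k$-vectors $q(Y(B'))$. The matrices $Y(B')$ and $Y_t$ are kept in factored form, so each sample and each output vector costs $(1/\epsilon)^{O(k)}N$. □

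**REMARK 3.1.** The length of the list is optimal up to the constant in the exponent. If the $Q_i$ are the $k$ coordinate projectors of $\mathbf R^k$ and $|\cdot|$ is the $\ell_\infty$ norm, the image is a simplex. Comparing volumes shows that an $\epsilon$-net in the $\ell_1$ norm needs at least $(2\epsilon)^{-k}$ points.

### 3.5. Two consequences

**COROLLARY 3.5.** *Let $f_i(\xi)=[\xi^T\ 1]F_i[\xi^T\ 1]^T$ for $\xi\in\mathbf R^N$ and $i=0,\dots,k$. Suppose that each $F_i$ is symmetric, has norm at most one, and can be applied to a vector at cost $T\ge N$. Suppose that the problem*

$$\text{minimize } f_0(\xi)\ \text{ subject to }\ \|\xi\|\le1,\quad f_i(\xi)\le0,\ \ i=1,\dots,k,$$

*is feasible, with value $f^*$. In $(1/\epsilon)^{O(k)}T\log(2N)$ operations one finds, with probability at least $3/4$, a vector $y$ with $\|y\|\le1$, $f_0(y)\le f^*+\epsilon$, and $f_i(y)\le\epsilon$ for $i\ge1$.*

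*Proof.* Apply Theorem 3.1, with accuracy $\epsilon'$ a small multiple of $\epsilon$, to the $F_i$ and the square of the last coordinate. Let $\xi$ be optimal, and let $(y',t)$ be a listed vector that matches $(\xi,1)/\sqrt2$. Then $t^2=1/2+O(\epsilon')$. The vector $y'/t$ has norm at most $1+O(\epsilon')$ and reproduces each $f_i(\xi)$ within $O(\epsilon')$. Its projection on the unit ball does the same. Form this projection for every listed vector with $t\neq0$, and return the best one that violates no constraint by more than $\epsilon$. □

The second consequence needs no normalization of the matrices.

**COROLLARY 3.6.** *Let $B_1,\dots,B_l$ be arbitrary matrices acting on the same space, with dimensions at most $N$. In $(l/\epsilon)^{O(l)}N^3$ operations one can list $(l/\epsilon)^{O(l)}$ vectors with the following property. With probability at least $3/4$, whenever $\|B_j\xi\|\le1$ for all $j$, some listed $y$ satisfies $\big|\|B_jy\|^2-\|B_j\xi\|^2\big|\le\epsilon$ for all $j$.*

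*Proof.* Factor out the common kernel, and change variables so that $\sum_jB_j^TB_j=I$. Then $\|B_j\|\le1$ and $\|\xi\|^2\le l$. Apply Theorem 3.1 with accuracy $\epsilon/l$, and multiply the list by $\sqrt l$. □

## 4. SRLS with independent bounds

For the model (1), write

$$\mathbf A(\delta)x-\mathbf b(\delta)=M_0(x)+\sum_{i=1}^kM_i(x)\delta_i,\qquad M(x)=[M_0(x)\ \cdots\ M_k(x)].$$

Here $M_0(x)$ is the nominal residual, and $M(x)$ is linear in $z(x)$.

### 4.1. Computing the worst-case residual

**THEOREM 4.1.** *Fix $x$, and let $T\ge n+p$ bound the cost of a product by $M(x)$ or its transpose. In $(1/\epsilon)^{O(k)}T\log(2p)$ operations one finds an admissible $\delta$ such that, with probability at least $2/3$,*

$$\|\mathbf A(\delta)x-\mathbf b(\delta)\|\ge r_S(x)/(1+\epsilon).$$

*Proof.* Write $M_i=M_i(x)$, $\omega=r_S(x)$, and $K=k+1$. We may assume $\omega>0$. By convexity and symmetry,

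$$\omega=\max_{\|u_i\|=1}\Big\|\sum_{i=0}^kM_iu_i\Big\|=\max_{\|h\|=1}\sum_{i=0}^k\|M_i^Th\|. \tag{11}$$

Here $u_0=\pm1$, and $u$ corresponds to the perturbation $\delta_i=u_0u_i$.

*Scaling.* We use the usual proof of the little Grothendieck inequality. For positive weights $w_i$, let

$$G_w=[M_0/\sqrt{w_0}\ \cdots\ M_k/\sqrt{w_k}].$$

The minimax theorem gives

$$\inf_{\sum w_i=1}\|G_w\|^2=\max_{Z\ge0,\ \mathbf{Tr}Z=1}\Big(\sum_i(\mathbf{Tr}\,M_i^TZM_i)^{1/2}\Big)^2 .$$

If $h$ is centered Gaussian with covariance $Z$, then

$$\mathbf E\|M_i^Th\|\ge\sqrt{2/\pi}\,(\mathbf{Tr}\,M_i^TZM_i)^{1/2},\qquad \mathbf E\|h\|\le1.$$

By (11), the infimum is at most $(\pi/2)\omega^2$. Increasing a weight does not increase $\|G_w\|$. After rounding up, we therefore obtain weights that are positive multiples of $1/K$, have sum at most $2$, and satisfy $\|G_w\|^2\le2\omega^2$.

There are at most $4^K$ weight vectors on this grid. The algorithm tries them all, and we analyze a good one. The power method from a Gaussian start gives, in $O(\log(2p))$ steps and with probability at least $0.9$, a number $\nu$ with $\|G_w\|\le\nu\le2\|G_w\|$.

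*Search.* Let $\Pi_i$ be the projector on the $i$th block. The matrices

$$G_w^TG_w/(2\nu^2),\quad \Pi_0/2,\ \dots,\ \Pi_k/2$$

satisfy (5) for the $\ell_\infty$ norm. Apply Theorem 3.1 to them, with accuracy $\epsilon'$.

Let $u^*$ be optimal in (11), and put $\xi_i=\sqrt{w_i/2}\,u_i^*$. Then $\|\xi\|\le1$ and $\|G_w\xi\|^2=\omega^2/2$. Some listed $y$ thus satisfies

$$\|G_wy\|^2\ge\omega^2/2-2\epsilon'\nu^2,\qquad \sum_i\big|\|y_i\|^2-w_i/2\big|\le2\epsilon'.$$

Let $u_i=y_i/\|y_i\|$, or any unit vector if $y_i=0$, and let $y_i'=\sqrt{w_i/2}\,u_i$. Since $(a-c)^2\le|a^2-c^2|$ for $a,c\ge0$, we have $\|y-y'\|^2\le2\epsilon'$. As $\nu^2\le8\omega^2$, it follows that

$$\Big\|\sum_iM_iu_i\Big\|=\sqrt2\,\|G_wy'\|\ge(1-O(\sqrt{\epsilon'}))\,\omega .$$

Take $\epsilon'$ to be a small multiple of $\epsilon^2$. Normalize the blocks of every listed vector in this way, and return the best perturbation found. □

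**REMARK 4.1.** For Toeplitz and Hankel perturbations, as in the identification problem of [8, section 7.5], products by $M(x)$ are convolutions. For fixed $k$ and $\epsilon$, the cost of Theorem 4.1 is then nearly linear in the length of the signals.

### 4.2. Optimizing the worst-case residual

**THEOREM 4.2.** *For the model (1), one can find $\hat x$ such that, with probability at least $2/3$,*

$$r_S(\hat x)\le(1+\epsilon)\min_xr_S(x).$$

*The cost is $(1/\epsilon)^{O(k)}$ times a polynomial in $n,m,p$ that does not depend on $k$ or $\epsilon$.*

*Proof.* Regard $M$ and $r_S$ as functions of $z\in\mathbf R^{m+1}$. By (11), $r_S(z)$ is at least the norm of each of the $p+1$ columns of $M(z)$, and at most $\sqrt{k+1}\,\|M(z)\|_F$. Thus (4) holds with $f=g=r_S$, $\|Wz\|=\|M(z)\|_F$, and $H=p+1$.

To test $(x,\lambda)$, compute $\delta$ by Theorem 4.1. If its residual is at least $\lambda/\sigma$, return $C=[\mathbf A(\delta)\ \mathbf b(\delta)]$. Otherwise accept. If we repeat the search a number of times logarithmic in the total number of tests, all acceptances are correct with probability at least $2/3$. Apply Lemma 2.2 with $\epsilon/7$ in place of $\epsilon$. □

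## 5. Linear-fractional problems

Feedback adds a difficulty. The signals entering the different blocks may have very different magnitudes, and each must be found to small *relative* error. We first show that only a limited range of magnitudes needs to be searched.

### 5.1. Witnesses and scalings

Let $M=(M_{ij})$ have $K$ block rows and $K$ block columns. A *$t$-witness* for $M$ is a vector $u\ne0$ such that

$$\|u_i\|\le t\,\|(Mu)_i\|,\qquad i=1,\dots,K.$$

A witness gives a block-diagonal $\Delta$, with blocks of rank at most one, such that $\|\Delta\|\le t$ and $u=\Delta Mu$. Conversely, every nonzero solution of such an equation is a $t$-witness. Hence a $t$-witness exists if and only if $I-M\Delta$ is singular for some block-diagonal $\Delta$ with $\|\Delta\|\le t$. The reciprocal of the least such $t$ is the real *structured singular value* $\mu(M)$ for full blocks; it is zero if no witness exists.

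For positive numbers $d_i$, the scaling $M_{ij}\mapsto M_{ij}d_j/d_i$, $u_i\mapsto u_i/d_i$ preserves witnesses.

Associate with $M$ the directed graph, with loops, in which the edge $j\to i$ has weight $\|M_{ij}\|$. The *mean* of a cycle is the geometric mean of its weights. For each simple path from $j$ to $i$, multiply its weights, each divided by $6$. Let $\pi_{ij}$ be the largest such product, with $\pi_{ii}=1$.

We use the following theorem of Rump [21]. *If the moduli of the entries of a real square matrix $G$ have geometric mean $c$ along some cycle, then there is a diagonal sign matrix $S$ such that $SG$ has a real eigenvalue of modulus at least $c/(3+2\sqrt2)$.*

**LEMMA 5.1.**

(i) *If some cycle has mean at least $6$, then $M$ has a $1$-witness. It can be computed from singular vectors of the blocks and at most $2^K$ eigenvalue problems of order at most $K$.*

(ii) *Otherwise, for any positive numbers $c_j$, the numbers $d_i=\max_j\pi_{ij}c_j$ satisfy $d_i\ge c_i$ and $\|M_{ij}\|d_j\le6d_i$.*

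*Proof.* (i) For each edge $j\to i$ of the cycle, choose unit vectors $g_i,h_j$ with $g_i^TM_{ij}h_j=\|M_{ij}\|$. Each vertex of the cycle receives one vector of each kind. Apply Rump's theorem to $G=(g_i^TM_{ij}h_j)$, indexed by these vertices. Since $3+2\sqrt2<6$, we obtain $\zeta\ne0$ with $|(G\zeta)_i|\ge|\zeta_i|$ for all $i$. Set $u_j=\zeta_jh_j$ on the cycle and $u_j=0$ elsewhere. On the cycle, $\|(Mu)_i\|\ge|(G\zeta)_i|\ge\|u_i\|$.

(ii) With weights divided by $6$, deleting a cycle from a walk does not decrease its product. Thus $\pi_{ij}$ is also the maximum over all walks. Appending an edge gives $\|M_{ij}\|\pi_{jl}\le6\pi_{il}$, and the claim follows. □

**LEMMA 5.2.** *Suppose $\|M_{ij}\|\le12$ for all $i,j$, and put $\theta=\epsilon/(13K)$. Let $u$ satisfy*

$$\max_i\|u_i\|=1,\qquad \|(Mu)_i\|\ge\|u_i\|-\theta^{K+1}\quad\text{for all }i.$$

*Then there is $u'\ne0$ whose nonzero blocks satisfy*

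$$\theta^K\le\|u_i'\|\le1,\qquad \|(Mu')_i\|\ge(1-\epsilon)\|u'_i\|.$$

*Proof.* One of the $K$ block norms equals $1$. So one of the intervals $(\theta^{j+1},\theta^j]$, $1\le j\le K$, contains none of them. Obtain $u'$ by setting to zero the blocks of norm at most $\theta^{j+1}$. This changes each block of $Mu$ by at most $12K\theta^{j+1}$. For a surviving block, the total loss is at most $13K\theta^{j+1}=\epsilon\theta^j\le\epsilon\|u_i\|$. □

### 5.2. Finding a bad perturbation

**THEOREM 5.3.** *Let $M$ have $K$ block rows and columns, and dimensions at most $N$. Each of the following can be done in $(K/\epsilon)^{O(K)}N^3$ operations, with probability at least $2/3$:*

(i) *finding a $(1+\epsilon)$-witness, provided that a $1$-witness exists;*

(ii) *computing the real structured singular value $\mu(M)$ for full blocks within a factor $1+\epsilon$.*

*Proof.* (i) Enumerate the cycles. If one has mean at least $6$, use Lemma 5.1(i). Otherwise scale $M$ by Lemma 5.1(ii), so that $\|M_{ij}\|\le6$.

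Lemma 5.2, applied to a $1$-witness, gives a vector $u'$ supported on a set $\mathcal I$ of blocks. For $i\in\mathcal I$, both $\|u_i'\|$ and $\|(Mu')_i\|$ lie in $[\theta^K/2,\,6K]$. Guess $\mathcal I$, and guess powers of two $s_i,t_i$ such that

$$\|u_i'\|/s_i\in(1/2,1],\qquad \|(Mu')_i\|/t_i\in(1/2,1],\qquad i\in\mathcal I.$$

The number of guesses is at most $2^K\,(O(K\log(K/\epsilon)))^{2K}$, which is $(K/\epsilon)^{O(K)}$.

For each guess, apply Corollary 3.6 to the maps $y\mapsto y_i/s_i$ and $y\mapsto(My)_i/t_i$, $i\in\mathcal I$, on the space of vectors supported on $\mathcal I$. For the correct guess, some listed $y$ reproduces all these squared norms of $u'$ with relative error at most $4\epsilon$. For small $\epsilon$, it is a $(1+O(\epsilon))$-witness. Divide $\epsilon$ by a suitable constant, and check every listed vector.

(ii) Let $c$ be the largest cycle mean. Lemma 5.1(i) and homogeneity give $\mu(M)\ge c/6$. For every $c'>c$, Lemma 5.1(ii) applied to $6M/c'$ gives a scaling with $\|M_{ij}\|\le c'$. Inspecting the largest block of a witness then gives $\mu(M)\le Kc'$. Hence $c/6\le\mu(M)\le Kc$.

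If $c>0$, apply (i) to $M/t$ for $t$ on a geometric grid of ratio $1+\epsilon$ starting at $c/6$ and covering this interval. The largest $t$ for which a witness is found is within a factor $1+\epsilon$ of $\mu(M)$. □

We now return to (2). Multiplying $D$, $R_A$, and $R_b$ by $\rho>0$, we may assume $\rho=1$. For $z\in\mathbf R^{m+1}$, put

$$e=[A\ \ b]z,\qquad v=[R_A\ \ R_b]z.$$

The residual is $e+Lu$, where $u=\Delta(Du+v)$. Let $r(t,z)$ be its worst-case norm over $\|\Delta\|\le t$. As in the main loop theorem of robust control [19], we represent a residual level $\lambda>0$ by one additional block:

$$M_\lambda=\begin{bmatrix}D&v\\ L/\lambda&e/\lambda\end{bmatrix}.$$

**LEMMA 5.4.** *If $r(1,z)\ge\lambda$, then $M_\lambda$ has a $1$-witness. Conversely, a $t$-witness for $M_\lambda$ yields $\Delta$ with $\|\Delta\|\le t$ such that either $I-D\Delta$ is singular or the residual has norm at least $\lambda/t$.*

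*Proof.* If $I-D\Delta$ is singular for some $\|\Delta\|\le1$, take $(u,0)$ with $u=\Delta Du\ne0$. Otherwise take $(u,1)$, where $u$ comes from a worst-case perturbation.

Conversely, let $(u,s)$ be a $t$-witness. There is $\Delta$ with $\|\Delta\|\le t$ and $u=\Delta(Du+vs)$. If $I-D\Delta$ is nonsingular, then $s\ne0$ and the residual is $e+Lu/s$. The last witness inequality bounds its norm below by $\lambda/t$. □

### 5.3. Optimizing the worst-case residual

A weighted least-squares problem gives a starting point whose quality depends only on $k$ and $\epsilon$. Write $L=[L_1\ \cdots\ L_k]$, let $\pi_{ij}$ be the path products of $D$, and define $W$ by

$$\|Wz\|^2=\|e\|^2+\sum_{j=1}^k\omega_j^2\|v_j\|^2,\qquad \omega_j=\max_i\|L_i\|\pi_{ij}.$$

**LEMMA 5.5.** *Let $\epsilon\le1/3$ and $\sigma=1+\epsilon$, and suppose $\phi(1+3\epsilon)<\infty$. Then (4) holds with $f=r(1,\cdot)$, $g=r(\sigma,\cdot)$, and $H=(k/\epsilon)^{O(k)}$.*

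*Proof.* *Lower bound.* Clearly $r(1,z)\ge\|e\|$. Fix $j$ with $\omega_j\|v_j\|>0$, and put $\lambda=\omega_j\|v_j\|/36$. Take a path from $j$ to $i$ that attains $\omega_j$, and let $l$ be its number of edges. Closing it through the additional vertex of $M_\lambda$ gives a cycle with $l+2$ edges and product

$$6^l\omega_j\|v_j\|/\lambda=6^{l+2}.$$

Lemmas 5.1(i) and 5.4 give $r(1,z)\ge\lambda$. Hence $\|Wz\|\le36\sqrt{k+1}\;r(1,z)$.

*Upper bound.* By assumption, $D$ has no $(1+3\epsilon)$-witness. In particular, all its cycle means are less than $6$. Apply Lemma 5.1(ii) with $c_j=\|v_j\|+\eta$, where $\eta>0$, and mark the scaled quantities by a tilde. Then $\|\tilde D_{ij}\|\le6$ and $\|\tilde v_i\|\le1$.

Let $u=\Delta(Du+v)$ with $\|\Delta\|\le\sigma$, and let $U=\max_i\|\tilde u_i\|$. We have

$$\|\tilde u_i\|\le\|(\sigma\tilde D\tilde u)_i\|+\sigma .$$

Put $\theta=\epsilon/(13k)$. If $U\ge\sigma\theta^{-k-1}$, then Lemma 5.2 applies to $\sigma\tilde D$ and $\tilde u/U$. It gives a $\sigma/(1-\epsilon)$-witness for $D$. This is impossible, because $\sigma/(1-\epsilon)\le1+3\epsilon$.

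Hence $\|u_i\|\le2\theta^{-k-1}d_i$ for every $i$. As $\eta\to0$, the limit of $\|L_i\|d_i$ is at most $\max_j\omega_j\|v_j\|\le\|Wz\|$. Therefore

$$\|e+Lu\|\le(1+2k\theta^{-k-1})\,\|Wz\|. \qquad\square$$

**THEOREM 5.6.** *Consider the linear-fractional model (2) with $k$ independent full blocks, arbitrary data, and $\rho>0$. One can find $\hat x$ such that, with probability at least $2/3$,*

$$r(\rho,\hat x)\le(1+\epsilon)\,\phi((1+\epsilon)\rho).$$

*The cost is $(k/\epsilon)^{O(k)}$ times a polynomial in the dimensions that does not depend on $k$, $\epsilon$, or the entries of the data.*

*Proof.* Take $\rho=1$, and work with $\epsilon'=\epsilon/7$ and $\sigma=1+\epsilon'$. If $\phi(1+3\epsilon')=\infty$, every output satisfies the claim. We may therefore assume that Lemma 5.5 applies, and let the algorithm stop with any output if it meets a singular $I-D\Delta$.

To test $(x,\lambda)$, search for a $\sigma$-witness for $M_\lambda$ by Theorem 5.3(i). If one is found, Lemma 5.4 gives $\Delta$, and we return $C=[\mathbf A(\Delta)\ \mathbf b(\Delta)]$. If none is found after logarithmically many repetitions, accept. By Lemma 5.4, with probability at least $2/3$ every accepted pair satisfies $r(1,x)<\lambda$.

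Lemma 2.2 now gives $r(1,\hat x)\le\sigma^3\phi(\sigma)$, which implies the claim. The bound on the cost follows from $\log H=O(k\log(k/\epsilon))$. □

### 5.4. Models without feedback

The tolerance on $\rho$ is unnecessary when the blocks form no loop.

**COROLLARY 5.7.** *In Theorem 5.6, suppose that $D$ is strictly block triangular. Then, within the same cost bound and with the same probability, one finds $\hat x$ with $r(\rho,\hat x)\le(1+\epsilon)\phi(\rho)$.*

*Proof.* The residual is affine in each block separately. For $\sigma\ge1$, the matrix $\sigma\Delta_i$ is an affine combination of $\Delta_i$ and $-\Delta_i$ whose coefficients have absolute sum $\sigma$. Treating one block at a time gives $r(\sigma\rho,x)\le\sigma^kr(\rho,x)$. Apply Theorem 5.6 with accuracy $\epsilon/(2k+2)$. □

**REMARK 5.1.** The last problem proposed in [8] is the error-in-variables problem

$$\min_x\ \max_{\|\Delta x\|\le\rho_1,\ \|[\Delta A\ \Delta b]\|_F\le\rho_2}\|(A+\Delta A)(x+\Delta x)-(b+\Delta b)\|,$$

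for which SDP upper bounds are suggested there. It has two blocks in series. The column $\Delta x/\rho_1$ acts on the constant $1$. The matrix $[\Delta A\ \Delta b]/\rho_2$ acts on $z(x+\Delta x)$, and its Frobenius and spectral balls have the same action on a single vector. Corollary 5.7 therefore solves this problem within a factor $1+\epsilon$, at a cost polynomial in the dimensions and $1/\epsilon$.

## 6. Complexity analysis

In this section, inputs are rational, $\ell$ denotes their bit length, and time is measured on a Turing machine. We assume the *randomized exponential time hypothesis*. By the sparsification lemma [13], it can be stated as follows: for some $c_1>0$, no bounded-error algorithm decides 3-SAT formulas with $\nu$ clauses in time $O(2^{c_1\nu})$.

**THEOREM 6.1.** *Under this hypothesis, there is $c>0$ such that the following holds for every sufficiently large fixed $K$. The implied constants may depend on $K$.*

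(i) *No bounded-error algorithm approximates (1), with $K$ blocks, within a factor $1+\epsilon$ in time $O((\ell/\epsilon)^{cK})$.*

(ii) *For the model (2) with $K$ full blocks, no bounded-error algorithm distinguishes $r(1,x)=\infty$ from $r(1,x)=0$ in time $O(\ell^{cK})$.*

(iii) *Suppose the blocks in (2) are instead $K$ repeated real scalars $\delta_iI$. No bounded-error algorithm running in time $O(\ell^{cK})$ distinguishes $r(1,x)=\infty$ from the case where $r(\rho,x)=0$ for every $\rho$.*

*Proof.* See Appendix C. □

By (i), an algorithm of fixed degree in the input length must have an exponent of $1/\epsilon$ that grows linearly with $K$. In particular, exact methods cannot have a fixed degree. Parts (ii) and (iii) show that the two restrictions of section 5, the tolerance on $\rho$ and the use of full blocks, are both needed to approximate the worst-case residual with a fixed degree.

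## 7. Conclusions

At a prescribed accuracy, a Euclidean-bounded vector or a full matrix block contributes about as much to the exponential part of the cost as a bounded number of scalar parameters. For affine models, this part is $(1/\epsilon)^{O(k)}$. For linear-fractional models with full blocks, it is $(k/\epsilon)^{O(k)}$, given a tolerance on the perturbation level. The reason is Lemma 3.2: up to an error $\epsilon$, the nonconvexity of a quadratic map is confined to a few leading eigenvectors of the matrices $Q(\lambda)$.

The constants in our exponents are large, and we make no claim about practical efficiency. Several questions remain.

- *The factor $k^{O(k)}$.* We do not know whether it can be reduced to $2^{O(k)}$ in Theorems 5.3 and 5.6.
- *Finite precision.* Our operation counts assume exact arithmetic. A rounding-error analysis remains to be done.
- *Adaptive search.* A branch-and-bound search over the multiplier $B$ might avoid most of the net on typical data.

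## Appendix A. Proof of Lemma 2.1

Let $\Omega$ be an $N\times2s$ standard Gaussian matrix, and let $V$ be the range of $(B+2I)^t\Omega$. In an eigenbasis, write $B=B_1\oplus B_2$, where $B_1$ carries the $s$ leading eigenvalues. Split the rows of $\Omega$ accordingly into $\Omega_1,\Omega_2$. The mean of the inverse Wishart distribution gives

$$\mathbf E\|\Omega_2\Omega_1^\dagger\|_F^2=(N-s)\frac{s}{s-1}\le2N.$$

Thus $\|\Omega_2\Omega_1^\dagger\|\le\sqrt{2N/\eta}$ with probability at least $1-\eta$. Choose the least $t$ such that $(1-\gamma/3)^t\sqrt{2N/\eta}\le\gamma$.

For every $w\in\mathbf R^s$, the space $V$ contains $(w,Fw)$, where

$$F=(B_2+2I)^t\,\Omega_2\Omega_1^\dagger\,(B_1+2I)^{-t}.$$

Suppose $w$ is supported on the first $j$ coordinates. The component of $Fw$ along eigenvalues at most $\beta_j-\gamma$ then has norm at most

$$\Big(\frac{\beta_j-\gamma+2}{\beta_j+2}\Big)^t\|\Omega_2\Omega_1^\dagger\|\,\|w\|\le\gamma\|w\|.$$

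If $\beta_j\ge\beta_{s+1}+\gamma$, this component is all of $Fw$, which proves (i). For any $j\le s$, the vectors $(w,Fw)$ form a $j$-dimensional subspace of $V$. On it, the Rayleigh quotient of $B$ is at least $\beta_j-\gamma-2\gamma^2$. The Courant–Fischer theorem gives (ii). □

## Appendix B. Proof of Lemma 2.2

Let $x_0$ minimize $\|Wz(x)\|$, with value $E_0$. If $E_0=0$, return $x_0$. Otherwise, choose affine coordinates $\zeta$, in dimension at most $m$, such that

$$\|Wz(x)\|^2=E_0^2(1+\|\zeta\|^2).$$

By (4), the omitted directions affect neither $g$ nor any function $\|Cz(x)\|$ returned by the test.

The minimum $g^*$ of $g$ lies in $[E_0/H,\,HE_0]$ and is attained at a point with $\|\zeta\|\le H^2$. The function $g$ is $HE_0$-Lipschitz in $\zeta$. Hence $g\le\sigma g^*$ on the ball $\mathcal U$ of radius $\epsilon/H^2$ about this point.

Consider the levels $\lambda=\sigma^jE_0/H$, $j\ge0$, up to $\sigma^3HE_0$. There are $O(\epsilon^{-1}\log H)$ of them. For each level, run the central-cut ellipsoid method [10] from the ball $\|\zeta\|\le2H^2$. Test each center, and cut with a subgradient of $\|Cz(x)\|$. Stop upon acceptance, at a zero subgradient, or when the volume falls below that of $\mathcal U$. Each run takes $O(m^2\log(H/\epsilon))$ steps.

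One of the levels satisfies $\sigma^2g^*<\lambda\le\sigma^3g^*$. At this level, every returned function exceeds $\sigma g^*$ at the center and is at most $\sigma g^*$ on $\mathcal U$. Its subgradient is therefore nonzero, and the cut preserves $\mathcal U$. So this run ends in acceptance. The point accepted at the smallest level satisfies $f(\hat x)\le\sigma^3g^*$. □

## Appendix C. Proof of Theorem 6.1

We group variables and clauses in the manner of [20]. Consider a formula with $\nu$ clauses. Write each clause as

$$l_1+l_2+l_3+y+y'=3,$$

where the $l_i$ are its literals and $y,y'$ are new binary variables. There are at most $5\nu$ variables in all, and each left side lies between $0$ and $5$.

Fix $k$. Split the variables into $k$ groups, padded so that each has $n=2^{\lceil5\nu/k\rceil}$ assignments. Split the equations into $k$ groups of nearly equal size, and combine each group into one equation, using its left sides as digits in base $6$. We obtain integers $w_{ijs}$ and $c_i$, of magnitude $n^{O(1)}$, such that the formula is satisfiable if and only if some $s_1,\dots,s_k\in\{1,\dots,n\}$ satisfy

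$$\sum_{j=1}^kw_{ijs_j}=c_i,\qquad i=1,\dots,k. \tag{C.1}$$

We may assume $n\ge k$.

For each part of the theorem, we construct in time $n^{O(1)}$ an instance with at most $5k+2$ blocks that decides (C.1). In part (i), the accuracy needed is $\epsilon=n^{-O(1)}$. Part (ii) uses one more block. All exponents are absolute. Given $K$, take $k=\lfloor(K-3)/5\rfloor$ and add unused blocks. An algorithm of the excluded kind would then decide the formula in time $2^{O(c\nu+\nu/k)}$, up to a factor depending on $K$. For small $c$ and large $K$, this contradicts the hypothesis.

*Proof of (i).* Consider the following $5k+1$ equations in a vector $\xi$ with coordinates $\xi_0,\xi_{js},a_j,b_j$:

$$\begin{gathered}
\xi_0^2=1,\qquad \sum_s\xi_{js}^2=1,\qquad \sum_ss\,\xi_{js}^2=a_j\xi_0,\qquad \sum_ss^2\xi_{js}^2=a_j^2,\\
a_j^2+b_j^2=n^2,\qquad \sum_{j,s}w_{ijs}\xi_{js}^2=c_i .
\end{gathered}\tag{C.2}$$

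A solution of (C.1) gives a solution of (C.2), with $\xi_0=1$, $\xi_{js_j}=1$, and $a_j=s_j$.

Conversely, suppose each equation of (C.2) holds to within a small $\eta$. Expanding the square gives

$$\sum_s(s\xi_0-a_j)^2\xi_{js}^2=O(n^2\eta).$$

For fixed $j$, the numbers $s\xi_0-a_j$ are spaced by $|\xi_0|\ge0.9$. So at most one of them has modulus below $0.4$. The vector $(\xi_{js}^2)_s$ is therefore within $O(n^2\eta)$, in the $\ell_1$ norm, of a coordinate vector; call its index $s_j$. For a suitable $\eta=n^{-O(1)}$, these indices satisfy (C.1) with error less than one, and hence exactly.

Next we express (C.2) through norms. It implies $\|\xi\|^2=\tau$, where $\tau=1+k+kn^2$. Append this equation. Add a multiple of it, of size $n^{O(1)}$, to each of the others, so that every form is diagonally dominant and every right side is positive. Each form is then a nonnegative rational combination of squares of rational linear forms. A positive rational is a sum of polynomially many rational squares, by binary expansion. The system thus becomes

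$$\|B_h\xi\|=1,\qquad h=0,\dots,5k+1,$$

with rational matrices $B_h$ of polynomial size and $B_0^TB_0=I/\tau$.

Introduce a block $u_h$ for each $h$, and define $G$ by

$$(Gu)_h=u_h-\tau B_hB_0^Tu_0.$$

Then $1\le\|G\|_F\le n^{O(1)}$. Lagrange's identity, applied to each row of $G$, gives a rational matrix $L$ of polynomial size with

$$\|Lu\|^2=\|G\|_F^2\|u\|^2-\|Gu\|^2 .$$

Let $\omega$ be the maximum of $\|Lu\|$ subject to $\|u_h\|\le1$ for all $h$. This is an instance of (1). Put $\omega_0^2=(5k+2)\|G\|_F^2$.

If (C.1) is solvable, the choice $u_h=B_h\xi$ gives $\omega=\omega_0$. Conversely, suppose $\omega^2\ge\omega_0^2-\zeta^2$ with $0<\zeta\le1$. A maximizer then has $\|Gu\|\le\zeta$ and $1-\|u_h\|^2\le\zeta^2$ for all $h$. The vector $\xi=\tau B_0^Tu_0$ satisfies $|\|B_h\xi\|-1|\le2\zeta$, so it solves (C.2) to within $n^{O(1)}\zeta$. For a suitable $\zeta=n^{-O(1)}$, this implies that (C.1) is solvable. The two cases are thus separated by a relative gap $n^{-O(1)}$.

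*Proof of (ii).* Choose a rational $\lambda$ strictly inside this gap. Close a loop with one additional block:

$$u_h=\Delta_hs,\qquad s=\Delta'Lu/\lambda .$$

Here $s$ is a scalar, each $\Delta_h$ is a column, and $\Delta'$ is a row. These equations define $D$. They have a nonzero solution with all blocks of norm at most one if and only if $\omega\ge\lambda$. Set all other data of the model (2) to zero. Then $r(1,x)$ is infinite if (C.1) is solvable, and zero otherwise.

*Proof of (iii).* Let $P_{ij}$ be the polynomial of degree less than $n$ with $P_{ij}(s/n)=w_{ijs}$ for $s=1,\dots,n$. Define

$$F(\delta)=\sum_j\prod_{s=1}^n(\delta_j-s/n)^2+\sum_i\Big(\sum_jP_{ij}(\delta_j)-c_i\Big)^2 .$$

Then $F(0)>0$. If (C.1) is solvable, $F$ has a zero in $[0,1]^k$. Otherwise it has no real zero.

The polynomial $1-F(\delta)/F(0)$ has no constant term. It has $n^{O(1)}$ monomials, of degree at most $2n$, with coefficients of polynomial length. Realize each monomial by a chain of scalar multiplications. This gives

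$$1-F(\delta)/F(0)=h^T\Delta(I-D_0\Delta)^{-1}g,$$

where $D_0$ is strictly triangular and $\Delta$ is diagonal, with entries among $\delta_1,\dots,\delta_k$. For $D=D_0+gh^T$, we obtain

$$\det(I-D\Delta)=F(\delta)/F(0).$$

After a permutation, $\Delta$ consists of $k$ repeated scalar blocks. Setting the other data to zero completes the proof. □

## REFERENCES

[1] A. BARVINOK, *Feasibility testing for systems of real quadratic equations*, Discrete Comput. Geom., 10 (1993), pp. 1–13.

[2] A. BARVINOK AND M. RUDELSON, *When a system of real quadratic equations has a solution*, Adv. Math., 403 (2022), 108391.

[3] A. BEN-TAL, L. EL GHAOUI, AND A. NEMIROVSKI, *Robust Optimization*, Princeton University Press, Princeton, NJ, 2009.

[4] D. BIENSTOCK, *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., 26 (2016), pp. 488–498.

[5] F. G. S. L. BRANDÃO AND A. W. HARROW, *Estimating operator norms using covering nets*, preprint, arXiv:1509.05065, 2015.

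[6] J. BRIËT, O. REGEV, AND R. SAKET, *Tight hardness of the non-commutative Grothendieck problem*, Theory Comput., 13 (2017); arXiv:1412.4413.

[7] S. BURER AND K. ANSTREICHER, *Applications of the Lorentz positive cone in nonconvex quadratic optimization*, preprint, arXiv:2609.32017, 2026.

[8] L. EL GHAOUI AND H. LEBRET, *Robust solutions to least-squares problems with uncertain data*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 1035–1064.

[9] D. GRIGORIEV AND D. V. PASECHNIK, *Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets*, Comput. Complexity, 14 (2005), pp. 20–52.

[10] M. GRÖTSCHEL, L. LOVÁSZ, AND A. SCHRIJVER, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[11] N. HALKO, P. G. MARTINSSON, AND J. A. TROPP, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

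[12] E. HAZAN AND T. KOREN, *A linear-time algorithm for trust region problems*, Math. Program., 158 (2016), pp. 363–381.

[13] R. IMPAGLIAZZO, R. PATURI, AND F. ZANE, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

[14] R. JIANG AND D. LI, *A linear-time algorithm for generalized trust region subproblems*, SIAM J. Optim., 30 (2020), pp. 915–932.

[15] C. KNAUER, S. KÖNIG, AND D. WERNER, *Fixed parameter complexity and approximability of norm maximization*, preprint, arXiv:1307.6414, 2013.

[16] C.-K. LI AND Y.-T. POON, *The joint essential numerical range of operators: Convexity and related results*, Studia Math., 194 (2009), pp. 91–104.

[17] C. MUSCO AND C. MUSCO, *Randomized block Krylov methods for stronger and faster approximate singular value decomposition*, in Advances in Neural Information Processing Systems 28, 2015.

[18] Y. NESTEROV, *Semidefinite relaxation and nonconvex quadratic optimization*, Optim. Methods Softw., 9 (1998), pp. 141–160.

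[19] A. PACKARD AND J. DOYLE, *The complex structured singular value*, Automatica, 29 (1993), pp. 71–109.

[20] M. PĂTRAŞCU AND R. WILLIAMS, *On the possibility of faster SAT algorithms*, in Proc. 21st ACM-SIAM Symp. Discrete Algorithms, 2010, pp. 1065–1075.

[21] S. M. RUMP, *Ill-conditioned matrices are componentwise near to singularity*, SIAM Rev., 41 (1999), pp. 102–112.

[22] S. SAKAUE, Y. NAKATSUKASA, A. TAKEDA, AND S. IWATA, *Solving generalized CDT problems via two-parameter eigenvalues*, SIAM J. Optim., 26 (2016), pp. 1669–1694.

[23] Y. SHI AND X. WU, *Epsilon-net method for optimizations over separable states*, Theoret. Comput. Sci., 598 (2015), pp. 51–63.
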